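# Discerning Private Information in Binary Games with Correlated Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Vuong and Xu (2017) identify binary games with correlated types by assuming that each player observes her own type and nothing else. This paper asks whether a perfect fit of that model proves the assumption. We allow arbitrary additional signals, independent of additive payoff shifters with large support. First, in weighted potential games with potential-maximizing or extremal equilibria, a perfect fit implies that the signals go unused and that the recovered distribution of types is the true one. Second, with additive strategic effects $\beta_{ij}$ and unique equilibria, this conclusion holds if and only if $\beta_{ij}\beta_{ji}\ge 0$ for all pairs. When one pair has opposite signs, dependent types and a four-valued signal can reproduce exactly the choices of independent private types. Third, with three players and unique equilibria, strategic complementarity guarantees the recovered bivariate distributions but not the joint distribution. Lastly, we bound the copula when the fit is imperfect.

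**Keywords:** Identification, Discrete Game, Information Structure, Copula, Potential Game

**JEL:** C14, C35, C57, D82

## 1. Introduction

An empirical game must say what the players know. A common choice is that each player observes public covariates and her own payoff shock, or type, and nothing more. Liu, Vuong and Xu (2017), hereafter LVX, show that correlation among types can then be separated nonparametrically from strategic effects. If every player acts when her type is below a cutoff, the joint choice probability, as a function of the marginal choice probabilities, is the copula of the types.

Friends or competing firms may know more about each other than this. Their cutoffs then move with signals the researcher does not see, and the same function confounds correlated types with information. LVX (Section 5.4) give an example in which a publicly observed shock violates the restrictions of their model. We ask the converse question. *If the data satisfy the model exactly, must the players be using no other information, and must the recovered copula be the true one?* Borrowing a term from Kashaev and Salcedo (2021), we call private information *discernible* when the answer is yes. The answer depends on the signs of the strategic effects.

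First, we consider weighted potential games. These include two-player games of complements or substitutes and the peer-effect example of LVX. We construct an observable function that vanishes in the private information model. Under arbitrary signals and a restriction on equilibrium selection, it bounds from above how far strategies are from cutoff rules. Discernibility follows, even though the copula is not identified in general once signals are allowed.

Second, for additive strategic effects and unique equilibria, we give a complete characterization with any number of players. Private information is discernible if and only if no two players affect each other in opposite directions. No potential is needed. For every matrix of effects that fails the condition, we construct an exact counterexample.

Third, the sign condition is not sufficient without additivity. We exhibit a three-player game of strict complements whose data are exactly those of independent private types, although the types are only pairwise independent.

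The closest earlier work either restricts the alternative information structures or bounds information from below. Grieco (2014) nests complete and incomplete information in a parametric family. Navarro and Takahashi (2012) propose semiparametric specification tests of information sets. Aguirregabiria and Mira (2019) identify games with finitely supported public heterogeneity and independent private shocks. Magnolfi and Roncoroni (2023) allow arbitrary signals through the Bayes correlated equilibria of Bergemann and Morris (2016), and characterize the identified set of parameters. Han, Kaido and Magnolfi (2026) test whether players know *at least* a baseline, and Miyashita (2026) identifies a lower bound on information in linear-quadratic-Gaussian games. We establish that players use *at most* their own types, against nonparametric alternatives. To our knowledge, neither this result nor its dependence on signs has been obtained before.

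Several of our tools are borrowed. Potentials come from Monderer and Shapley (1996) and, for Bayesian games, van Heumen et al. (1996). Fox and Lazzati (2017) use potential maximization for identification under complete information. Recovering a value by integrating choice probabilities is an envelope argument (Milgrom and Segal, 2002). Lu (2016) and Allen and Rehbeck (2019) use such arguments for a single agent.

Section 2 presents the model, Section 3 the observable restriction, and Section 4 the main results. Section 5 discusses partial identification and unobserved heterogeneity, and Section 6 concludes. Proofs are in the appendices.

## 2. Model and Threshold BNE

Players $i=1,\dots,I$, with $I\ge2$, simultaneously choose $Y_i\in\{0,1\}$. Action 0 pays zero, and action 1 pays
$$X_i+\pi_i(Y_{-i})-U_i,$$
with the normalization $\pi_i(0)=0$. The shifters $X$ are observed by the players and the researcher. They are excluded regressors as in Lewbel and Tang (2015), a special case of the exclusion restriction of LVX. Other covariates are held fixed.

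Player $i$ also observes $T_i=(U_i,S_i)$, where the signal $S_i$ takes values in any measurable space. The law of $T=(T_1,\dots,T_I)$ is common knowledge. This covers complete information, public shocks, correlating devices and noisy observations of rivals. We maintain the following assumption throughout.

**Assumption E (Exogeneity).** *$T$ is independent of $X$, and $X$ has support $\mathbb R^I$. Each $U_i$ has a finite mean and a continuous distribution function $F_i$.*

Let $Q_i$ be the quantile function of $U_i$, let $C$ be the copula of $U$, and let $\iota=(1,\dots,1)$.

A strategy $y_i\in[0,1]$ is a measurable function of $T_i$ giving the probability of action 1. Functions of action profiles are extended multilinearly. Player $i$'s *gain* from action 1 is
$$\Gamma_i(x,y)=x_i+\mathbb E[\pi_i(y_{-i})\mid T_i]-U_i .$$
A profile $y$ is a Bayesian Nash equilibrium (BNE) at $x$ if, almost surely, $y_i=1$ when $\Gamma_i>0$ and $y_i=0$ when $\Gamma_i<0$. Strategies that are equal almost surely are identified.

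A *structure* $\theta$ consists of $\pi$, the law of $T$, and a BNE $y(x)$ for each $x$, with choice probabilities measurable in $x$. Two structures are *observationally equivalent* if they give the same distribution of $Y$ at every $x$. We write $\alpha_i(x)=\mathbb E(Y_i\mid X=x)$.

For $\alpha\in[0,1]^I$, define the *threshold profile* $y^\alpha$ by $y_i^\alpha=\mathbf 1[F_i(U_i)\le\alpha_i]$, and put
$$m_i(u;\alpha)=\mathbb E[\pi_i(y^\alpha_{-i})\mid U_i=u].$$
The next two assumptions are versions of those in LVX. They will be imposed only on the fitted model.

**Assumption R (Regularity).** *$U$ has a density that is positive on a product of open intervals $J_1\times\dots\times J_I$ and zero elsewhere. Each $m_i(\cdot;\alpha)$ is continuous on $J_i$.*

**Assumption M (Monotonicity).** *For all $i$ and $\alpha$, the function $m_i(u;\alpha)-u$ is nonincreasing on $J_i$.*

The *private information model* $\mathcal M_0$ consists of the structures without signals in which R and M hold and, at each $x$, exactly one threshold profile is a BNE and that profile is played.

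In a game without signals satisfying R and M, a profile $y^\alpha$ with $\alpha\in(0,1)^I$ is a BNE at $x$ exactly when the marginal types are indifferent. This means $x=\Psi(\alpha)$, where
$$\Psi_i(\alpha)=Q_i(\alpha_i)-m_i(Q_i(\alpha_i);\alpha).$$
Hence in $\mathcal M_0$ the profile $y^\alpha$ is played at $\Psi(\alpha)$, and
$$C(\alpha)=\mathbb P(Y=\iota\mid X=\Psi(\alpha)).\tag{1}$$
This is the identification formula of LVX.

When $U$ has support $\mathbb R^I$, the uniqueness required in $\mathcal M_0$ is equivalent to $\alpha(\cdot)$ having range $(0,1)^I$, the case in which LVX recover the whole copula. Indeed, all threshold BNEs are then interior, and if $y^{\alpha(x')}$ is a BNE at $x$, then $x=\Psi(\alpha(x'))=x'$.

Payoffs and marginal distributions are identified whatever the signals. The argument is the familiar one at infinity (Tamer, 2003; Magnolfi and Roncoroni, 2023).

**Lemma 1.** *Observationally equivalent structures have the same $\pi$ and the same $F_1,\dots,F_I$.*

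*Proof.* See Appendix A.1. ∎

What remains in question is the copula and the use of information.

**Definition 1.** *A structure $\theta$ **agrees** with $\tilde\theta\in\mathcal M_0$ if the two have the same payoffs and the same law of $U$, and at every $x$ the same threshold profile is played in both. Private information is **discernible** at $\pi$ if every structure with payoffs $\pi$ agrees with every member of $\mathcal M_0$ to which it is observationally equivalent.*

Agreement also implies that signals do not change expected payoffs.

**Lemma 2.** *If $\theta$ agrees with a member of $\mathcal M_0$, then $\mathbb E[\pi_i(y^\alpha_{-i})\mid T_i]=m_i(U_i;\alpha)$ almost surely, for all $i$ and $\alpha\in(0,1)^I$.*

*Proof.* See Appendix A.2. ∎

## 3. Rationalization

In this section we derive a restriction of $\mathcal M_0$ whose violation measures the use of signals.

**Assumption WP (Weighted Potential).** *There are weights $w_i>0$ and a function $\phi$ on $\{0,1\}^I$, with $\phi(0)=0$, such that $\phi(1,a_{-i})-\phi(0,a_{-i})=w_i\pi_i(a_{-i})$ for all $i$ and $a_{-i}$.*

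By Lemma 1, this assumption can be checked from the data.

**Example 1.** Let $I=2$ and $\pi_i=\beta_ia_{-i}$ with $\beta_1\beta_2>0$. Then WP holds with $w_i=1/|\beta_i|$ and $\phi=\operatorname{sign}(\beta_1)a_1a_2$. For any $I$, it also holds when $\pi_i=\beta_i\,g(\sum_{j\ne i}a_j)$ with $\beta_i>0$ and $g(0)=0$. Take $w_i=1/\beta_i$ and $\phi=\sum_{0\le k<a_1+\dots+a_I}g(k)$. This includes peer effects and entry games in which profits depend on the number of rivals.

Under WP, define
$$\Phi(x,y)=\sum_iw_i\,\mathbb E[y_i(x_i-U_i)]+\mathbb E\,\phi(y).$$
This equals $w_i\mathbb E[y_i\Gamma_i(x,y)]$ plus terms that do not involve $y_i$. Best replies are therefore the maximizers of $\Phi$ in one's own strategy.

**Assumption ES (Equilibrium Selection).** *One of the following holds.*

*(i) For every $x$, the profile $y(x)$ maximizes $\Phi(x,\cdot)$.*

*(ii) Each $\pi_i$ is nondecreasing, and for every $x$ the profile $y(x)$ is the smallest BNE.*

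We allow (ii) to hold after the two actions of some players have been relabeled, and we then use the new labels. Relabeling player $k$ changes the signs of $X_k$, $U_k$ and $\pi_k$, and constants are absorbed into the other types. It preserves WP, membership in $\mathcal M_0$, and agreement.

Thus (ii) also covers the largest BNE, and two-firm entry games in which selection always favors the same firm. In the two-player games of Example 1, a unique BNE satisfies both (i) and (ii); see Lemma 4 in Appendix A.3.

Let $G_i(v)=\int_0^vQ_i(r)\,dr$ and define
$$K_i(x)=\mathbb E[y_i(x)U_i]-G_i(\alpha_i(x)).$$
This is the extra expected cost of player $i$'s strategy over the cutoff rule that acts equally often. If $0<\alpha_i(x)<1$, then, since the two strategies have the same mean,
$$K_i(x)=\mathbb E\Big[\big|y_i(x)-y_i^{\alpha(x)}\big|\cdot\big|U_i-Q_i(\alpha_i(x))\big|\Big].\tag{2}$$
If $\alpha_i(x)\in\{0,1\}$, the two strategies coincide. Hence $K_i(x)\ge0$, with equality if and only if $y_i(x)=y_i^{\alpha(x)}$.

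The definition of $K_i$ involves the unobserved joint law of actions and types. In contrast, the following function is determined by the data:
$$\rho(x)=\sum_iw_i\Big[x_i\alpha_i(x)-G_i(\alpha_i(x))-\int_{-\infty}^0\alpha_i(x+t\iota)\,dt\Big]+\mathbb E[\phi(Y)\mid X=x].\tag{3}$$

**Proposition 1.** *Suppose WP holds.*

*(a) Every structure in $\mathcal M_0$ has $\rho\equiv0$.*

*(b) For arbitrary signals, $\rho=\sum_iw_iK_i$ under ES(i), and $\rho\ge\sum_iw_iK_i$ under ES(ii).*

*Proof.* See Appendix B. ∎

Under potential maximization, integrating the choice probabilities recovers the value of $\Phi$. Every other component of that value is observed, so the weighted expected cost $\sum_iw_i\mathbb E[y_iU_i]$ is revealed as a residual. It equals its lowest feasible level only if everyone uses a cutoff rule.

## 4. Nonparametric Identification

### 4.1. Nonidentification with signals

Large support and uniqueness do not identify the copula when signals are unrestricted.

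**Assumption UE (Unique Equilibrium).** *At every $x$, the game has a unique BNE. So does each two-player game obtained by fixing the actions of the other players.*

**Proposition 2.** *Let $I=2$ and $\pi_i=\beta_ia_{-i}$ with $\beta_1\beta_2\ne0$. There are two observationally equivalent structures with these payoffs that satisfy UE and have different copulas.*

*Proof.* See Appendix D.2. ∎

### 4.2. Potential games

The ambiguity disappears when the data fit the private information model.

**Proposition 3.** *Let $\theta$ satisfy WP and ES. If $\theta$ is observationally equivalent to $\tilde\theta\in\mathcal M_0$, then $\theta$ agrees with $\tilde\theta$.*

*Proof.* See Appendix C.1. ∎

The true structure is not assumed to have a joint density, monotone strategies or a unique equilibrium.

### 4.3. Additive strategic effects

Most games with three or more players have no potential. The shifters can nevertheless isolate any two players. For a profile $a$ of the players other than $i$ and $j$, let $\Delta_{ij}(a)=\pi_i(1,a)-\pi_i(0,a)$ be the effect of $j$'s action on $i$.

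**Proposition 4.** *Let $\theta$ and $\tilde\theta\in\mathcal M_0$ be observationally equivalent and satisfy UE. Suppose that $\Delta_{ij}(a)\neq0$ and $\Delta_{ij}(a)\Delta_{ji}(a)\ge0$ for some $a$. Then $(U_i,U_j)$ has the same law in both structures. Moreover, in $\theta$ the signal $S_i$ is independent of $U_j$ given $U_i$.*

*Proof.* See Appendix C.2. ∎

For additive payoffs this leads to our main characterization.

**Proposition 5.** *Let $\pi_i=\sum_{j\ne i}\beta_{ij}a_j$. Among structures satisfying UE, private information is discernible at $\pi$ if and only if*
$$\beta_{ij}\beta_{ji}\ge0\quad\text{for all }i\ne j.\tag{4}$$
*If (4) fails for a pair, there is a structure with dependent types, in which that pair observes and uses a common four-valued signal, that is observationally equivalent to a member of $\mathcal M_0$ with independent types.*

*Proof.* See Appendices C.3 and D.3. ∎

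With two players and opposite signs, the weights $1/\beta_1$ and $1/\beta_2$ have opposite signs too. The envelope argument then reveals only $K_1/|\beta_1|-K_2/|\beta_2|$. The difficulty is to find one signal, independent of $X$, that balances these two terms at every $x$.

We do this by specifying the equilibrium in each signal state first, and recovering the copula of that state by a Legendre transform. Balance reduces to finding a nonzero, smooth, compactly supported complex function $Z$ on the plane with $|\partial_1Z|=|\partial_2Z|$. Appendix D.3 gives one explicitly.

### 4.4. Nonadditive strategic effects

One might expect strategic complementarity to suffice in general. It does not.

**Proposition 6.** *Let $I=3$, $0<\gamma<\beta$, and*
$$\pi_1=\beta(a_2+a_3)+\gamma a_2a_3,\qquad \pi_2=\beta(a_1+a_3)-\gamma a_1a_3,\qquad \pi_3=\beta(a_1+a_2).$$
*There is a structure whose types are pairwise but not mutually independent, and which is observationally equivalent to a member of $\mathcal M_0$ with mutually independent types. Both structures satisfy UE.*

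*Proof.* See Appendix D.4. ∎

Every $\Delta_{ij}(a)$ is positive here. Thus the conclusion of Proposition 4 cannot be extended from pairs to triples.

## 5. Discussion

### 5.1. Partial identification

When $\rho$ does not vanish, it controls the error made by reading the copula from the joint choice probability.

**Proposition 7.** *Suppose WP and ES hold.*

*(a) If each $F_i$ has a density bounded by $\bar f_i$, then*
$$\big|\mathbb P(Y=\iota\mid X=x)-C(\alpha(x))\big|\le\Big(\rho(x)\sum_i\bar f_i/w_i\Big)^{1/2}.$$

*(b) In the two-player games of Example 1, under ES(i),*
$$\operatorname{sign}(\beta_1)\big[\mathbb P(Y=\iota\mid X=x)-C(\alpha(x))\big]\ge\rho(x)\ge0 .$$

*Proof.* See Appendix E.1. ∎

By (b), ignoring signals overstates positive dependence between types when actions are complements. It understates that dependence when they are substitutes.

### 5.2. Unobserved heterogeneity

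We can now sharpen the comparison made in Section 5.4 of LVX.

**Corollary 1.** *Let $I=2$ and $\beta_1\beta_2>0$, and let $\theta$ satisfy ES and be observationally equivalent to a member of $\mathcal M_0$. Then any random vector $\zeta$ that is a function of $T_1$ and also of $T_2$ is independent of $U$. In particular, if $U=\nu-\zeta$ with $\nu$ independent of $\zeta$, then $\zeta$ is constant.*

*Proof.* See Appendix E.2. ∎

In these games, an additive public shock is therefore always detectable, whatever its distribution and however the private components $\nu_1,\nu_2$ are correlated.

Restrictions R1–R3 of LVX are not enough to detect public signals. They hold whenever the joint choice probability is a smooth copula with positive density evaluated at $\alpha(x)$. By Lemma 6(c), this is true of the structures in Appendix D.1 for small $\varepsilon$, although the players there use their signal.

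## 6. Conclusion

Under the stated restrictions on selection, the private information assumption can be established from choice data in weighted potential games and in additive games with sign-symmetric effects. In every other additive game, a perfect fit is compatible with hidden information and a wrong copula.

These results use additive shifters with large support and signals that are independent of them. We have not shown that the positive results survive arbitrary equilibrium selection. Nor have we classified the games that are neither additive nor potential. Proposition 6 shows that the signs of the strategic effects will not suffice for that purpose.

## References

Aguirregabiria, V. and P. Mira (2019). Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. *Quantitative Economics* 10.

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. *Econometrica* 87.

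Bergemann, D. and S. Morris (2016). Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11.

Fox, J. and N. Lazzati (2017). A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics* 8.

Grieco, P. (2014). Discrete games with flexible information structures: An application to local grocery markets. *RAND Journal of Economics* 45.

Han, S., H. Kaido and L. Magnolfi (2026). Testing information ordering for strategic agents. arXiv:2402.19425.

Kashaev, N. and B. Salcedo (2021). Discerning solution concepts for discrete games. *Journal of Business & Economic Statistics* 39.

Lewbel, A. and X. Tang (2015). Identification and estimation of games with incomplete information using excluded regressors. *Journal of Econometrics* 189.

Liu, N., Q. Vuong and H. Xu (2017). Rationalization and identification of binary games with correlated types. *Journal of Econometrics* 201. Section numbers refer to arXiv:1610.08909.

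Lu, J. (2016). Random choice and private information. *Econometrica* 84.

Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. *Review of Economic Studies* 90.

Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70.

Miyashita, M. (2026). Identification of information structures in Bayesian games. arXiv:2403.11333.

Monderer, D. and L. Shapley (1996). Potential games. *Games and Economic Behavior* 14.

Navarro, S. and Y. Takahashi (2012). A semiparametric test of agent's information sets for games of incomplete information. SFB/TR 15 Discussion Paper 432.

Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. *Review of Economic Studies* 70.

van Heumen, R., B. Peleg, S. Tijs and P. Borm (1996). Axiomatic characterizations of solutions for Bayesian games. *Theory and Decision* 40.

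Vives, X. (1990). Nash equilibrium with strategic complementarities. *Journal of Mathematical Economics* 19.

## Appendix A. Preliminaries

Let $B=\max_{i,a}|\pi_i(a)|$. Every BNE at $x$ satisfies
$$\mathbf 1[U_i<x_i-B]\le y_i\le\mathbf 1[U_i\le x_i+B].\tag{5}$$

### A.1. Proof of Lemma 1

Fix $x_i$ and $a_{-i}$, and set $x_j=n(2a_j-1)$ for $j\ne i$. By (5), $y_j\to a_j$ almost surely as $n\to\infty$. Conditional dominated convergence gives $\Gamma_i\to x_i+\pi_i(a_{-i})-U_i$ almost surely. Since $F_i$ is continuous, $\alpha_i\to F_i(x_i+\pi_i(a_{-i}))$.

Taking $a_{-i}=0$ identifies $F_i$. Distinct translates of a distribution function are distinct, so each $\pi_i(a_{-i})$ is identified. ∎

### A.2. Proof of Lemma 2

Fix $\alpha_{-i}$. Write $H=\mathbb E[\pi_i(y^\alpha_{-i})\mid T_i]$ and $m=m_i(\cdot;\alpha)$, neither of which depends on $\alpha_i$. For rational $r\in J_i$, take $\alpha_i=F_i(r)$ and $x=\Psi(\alpha)$, so that $x_i=r-m(r)$.

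By agreement, $y^\alpha$ is a BNE of $\theta$ at $x$. Hence, outside one null set and for all such $r$, the quantity $r-m(r)+H-U_i$ is nonnegative when $U_i<r$ and nonpositive when $U_i>r$. Letting $r$ approach $U_i$ from each side gives $H=m(U_i)$. ∎

### A.3. Two auxiliary lemmas

The first is an envelope theorem with a one-sided version.

**Lemma 3.** *Let $g\ge0$ be bounded, measurable and integrable on $(-\infty,0]$. Let $v(t)\to0$ as $t\to-\infty$. If*
$$v(t')\ge v(t)+(t'-t)g(t)\tag{6}$$
*whenever $t<t'$, then $v(0)\ge\int_{-\infty}^0g$. If (6) holds for all $t,t'$, then $v(0)=\int_{-\infty}^0g$.*

*Proof.* By (6), $v$ is nondecreasing. For $h>0$ and $r\in[0,h]$, telescoping gives
$$v(0)\ge v(-r)\ge h\sum_{k\ge1}g(-r-kh).$$
Averaging over $r$ yields $v(0)\ge\int_{-\infty}^{-h}g$.

If (6) always holds, then also $v(t)-v(t-h)\le hg(t)$. Hence $v(0)\le v(r)\le h\sum_{k\ge0}g(r-kh)$, and averaging yields $v(0)\le\int_{-\infty}^hg$. Let $h\downarrow0$ in both bounds. ∎

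The second uses monotone iteration as in Vives (1990). Define the smallest and largest best replies by $\underline r_i(x,y)=\mathbf 1[\Gamma_i(x,y)>0]$ and $\overline r_i(x,y)=\mathbf 1[\Gamma_i(x,y)\ge0]$.

**Lemma 4.** *Suppose each $\pi_i$ is nondecreasing.*

*(a) There are a smallest BNE $\underline y(x)$ and a largest BNE $\overline y(x)$. If $z\ge\underline r(x,z)$, then $z\ge\underline y(x)$. If $z\le\overline r(x,z)$, then $z\le\overline y(x)$.*

*(b) Under WP, $\Phi(x',\underline y(x'))\ge\Phi(x',\underline y(x))$ whenever $x'\ge x$.*

*(c) Under WP, a unique BNE at $x$ maximizes $\Phi(x,\cdot)$.*

*Proof.* The map $\underline r$ is nondecreasing in $(x,y)$ and continuous along increasing sequences of profiles. Start from any $y\le\underline r(x,y)$ and update the players cyclically by $\underline r_i$. The inequality is preserved at each step. The iterates therefore increase to a fixed point of $\underline r(x,\cdot)$, which is a BNE. By induction, they stay below every $z\ge y$ with $z\ge\underline r(x,z)$.

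(a) Every BNE $z$ satisfies $z\ge\underline r(x,z)$, so starting from $y=0$ gives the claims about $\underline y(x)$. The claims about $\overline y(x)$ are symmetric.

(b) Part (a) gives $\underline y(x)\le\underline y(x')$. Also $\underline y(x)\le\underline r(x',\underline y(x))$. Iteration at $x'$ from $\underline y(x)$ thus converges to a BNE below $\underline y(x')$, which must be $\underline y(x')$. Each update is a best reply and so weakly raises $\Phi(x',\cdot)$. Dominated convergence gives the claim.

(c) The iterates of $\underline r$ from any profile lie between those of $\underline r$ from $0$ and those of $\overline r$ from $\iota$. They converge to the unique BNE, and $\Phi$ weakly rises along the way. ∎

## Appendix B. Rationalization

### Proof of Proposition 1

Fix $x$ and put
$$v(t)=\Phi(x+t\iota,\,y(x+t\iota)),\qquad g(t)=\sum_iw_i\alpha_i(x+t\iota).$$
By (5), $\alpha_i(x+t\iota)\le F_i(x_i+t+B)$. Since $\mathbb E|U_i|<\infty$, the function $g$ is integrable on $(-\infty,0]$, and
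$$\mathbb E\big[(|x_i+t|+|U_i|)\,\mathbf 1[U_i\le x_i+t+B]\big]\to0\quad\text{as }t\to-\infty .$$
Together with $\phi(0)=0$, this gives $v(t)\to0$. The definitions imply
$$\rho(x)=\sum_iw_iK_i(x)+v(0)-\int_{-\infty}^0g.\tag{7}$$
Moreover, the right side of (6) equals $\Phi(x+t'\iota,\,y(x+t\iota))$.

For (b), inequality (6) holds for all $t,t'$ under ES(i). Under ES(ii), it holds for $t<t'$ by Lemma 4(b). Apply Lemma 3 to (7).

For (a), the continuous function $\alpha\mapsto\Phi(x,y^\alpha)$ has a maximizer on $[0,1]^I$. By M, each player has a threshold best reply to any threshold profile. The maximizer is therefore a BNE, and by uniqueness it is $y(x)$. Thus, at every $x$, the profile played maximizes $\Phi$ among threshold profiles. All profiles played are threshold profiles, so (6) holds for all $t,t'$. Since $K_i=0$, Lemma 3 and (7) give $\rho(x)=0$. ∎

## Appendix C. Identification

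### C.1. Proof of Proposition 3

By Lemma 1, the two structures share $\pi$ and the $F_i$, and hence $\rho$. Proposition 1(a) gives $\rho\equiv0$. Proposition 1(b) then gives $K_i\equiv0$ in $\theta$, so $y(x)=y^{\alpha(x)}$ for all $x$.

For $\alpha\in(0,1)^I$, let $x=\Psi(\alpha)$, computed in $\tilde\theta$. Then $\alpha(x)=\alpha$, and by (1),
$$C(\alpha)=\mathbb P(Y=\iota\mid X=x)=\tilde C(\alpha).$$
The marginals and copulas coincide, so the laws of $U$ do. ∎

### C.2. Proof of Proposition 4

Fix the other players' actions at $a$, and call the resulting game between $i$ and $j$ the pair game. Absorb its constants into the types. These constants are the same in both structures by Lemma 1. Relabeling $j$ if necessary, assume $\Delta_{ij}(a)>0$ and $\Delta_{ji}(a)\ge0$.

*Step 1: the data determine the choice probabilities of the pair game.* Fix $(x_i,x_j)$, set $x_k=n(2a_k-1)$ for all other $k$, and let $y^n$ be the profile played. By (5), $y_k^n\to a_k$ almost surely. Player $i$'s gain differs from her pair-game gain against $y_j^n$ by at most
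$$2B\sum_{k\neq i,j}\mathbb E\big[|y^n_k-a_k|\,\big|\,T_i\big],$$
which tends to zero almost surely. The same holds for $j$.

Let $z=\liminf_n(y_i^n,y_j^n)$. Where $i$'s pair-game gain against $z_j$ is positive, the conditional Fatou lemma shows that her gain under $y^n$ is eventually positive, so $z_i=1$. The same argument applies to $j$. Thus $z\ge\underline r(x,z)$ in the pair game. Symmetrically, $z'=\limsup_n(y_i^n,y_j^n)$ satisfies $z'\le\overline r(x,z')$.

By Lemma 4(a) and UE, $(y_i^n,y_j^n)$ converges almost surely to the unique BNE of the pair game. The pair structures induced by $\theta$ and $\tilde\theta$ are therefore observationally equivalent. The second belongs to $\mathcal M_0$: it inherits R and M, and its unique BNE is a limit of threshold profiles.

*Step 2: the pair structures agree.* If $\Delta_{ji}(a)>0$, then WP and ES(ii) hold, and Proposition 3 applies.

If $\Delta_{ji}(a)=0$, then $y_j=\mathbf 1[U_j\le x_j]$ in both structures. Player $i$ maximizes $\mathbb E[y_i(x_i+\Delta_{ij}(a)y_j-U_i)]$, where $y_j$ does not vary with $x_i$. Lemma 3, with the tail bounds of Appendix B, gives
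$$x_i\alpha_i(x)+\Delta_{ij}(a)\,\mathbb E[y_iy_j]-\mathbb E[y_iU_i]=\int_{-\infty}^0\alpha_i(x_i+t,x_j)\,dt .$$
So $\mathbb E[y_iU_i]$ is the same in both structures, and $K_i=0$. Agreement follows as in C.1.

*Step 3: conclusion.* Agreement gives the same law of $(U_i,U_j)$. By Lemma 2 and $\Delta_{ij}(a)\ne0$, the probability $\mathbb P(F_j(U_j)\le\alpha_j\mid T_i)$ is a function of $U_i$ for every $\alpha_j\in(0,1)$. This is the stated conditional independence. ∎

### C.3. Proof of Proposition 5: sufficiency

Let $\theta$ and $\tilde\theta\in\mathcal M_0$ be observationally equivalent and satisfy UE. Under (4), Proposition 4 applies whenever $\beta_{ij}\ne0$. Hence the gain
$$x_i+\sum_{j\ne i}\beta_{ij}\,\mathbb E\big[y_j^{\alpha(x)}\mid T_i\big]-U_i$$
is the same function of $U_i$ in both structures. So $y^{\alpha(x)}$ is a BNE in $\theta$, and by UE it is played. The laws of $U$ coincide as in C.1. ∎

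## Appendix D. Counterexamples

### D.1. A family of signals

Multiplying $\pi$, $U$ and $X$ by one positive constant does not change the game. We may therefore assume $B\le1/(40I)$.

In all our examples, $U_i$ is uniform on $[0,1]$, and $S_i$ is uniform on a finite set and independent of $U_i$. Let $\mu_i$ be this law of $T_i$.

**Lemma 5.** *Suppose $T$ has marginals $\mu_i$ and a density $p$ with respect to $\bigotimes_i\mu_i$. If $p$ is smooth in $u$, $p\le5$, and $|\partial p/\partial u_i|\le1$ for all $i$, then UE holds.*

*Proof.* The conditional density of $T_{-i}$ given $T_i$ is $p$. Against any strategies, the gain thus has slope at most $B-1\le-1/2$ in $u_i$. The best reply is unique and is given by a cutoff in $[0,1]$ for each value of $S_i$.

If two profiles of cutoffs differ by at most $d$, the gains differ by at most $2B\cdot5(I-1)d\le d/4$. The best-reply cutoffs then differ by at most $d/2$. The contraction theorem gives a unique BNE. The argument is unchanged when some actions are fixed. ∎

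In particular, independent uniform types without signals define a member of $\mathcal M_0$ satisfying UE. We call it the *independent structure*.

Now take two players with $\pi_i=b_ia_{-i}$ and $0<|b_i|<1$. The independent structure has cutoffs $\alpha^0(x)$, where $\alpha_i^0$ is $x_i+b_i\alpha^0_{-i}$ truncated to $[0,1]$. Put
$$L=\begin{pmatrix}1&-b_1\\-b_2&1\end{pmatrix},\qquad\Omega=L\big((0,1)^2\big).$$
On $\Omega$ we have $\alpha^0(x)=L^{-1}x$. Elsewhere $\alpha^0(x)$ lies on the boundary of the unit square.

Let $Z:\mathbb R^2\to\mathbb C$ be smooth with compact support in $\Omega$, and define
$$N=b_1|\partial_1Z|^2+b_2|\partial_2Z|^2,\qquad \Lambda=\operatorname{Re}\big(\partial_1Z\,\overline{\partial_2Z}\big).$$
Let $D^1,\dots,D^4$ be $\operatorname{Re}Z,-\operatorname{Re}Z,\operatorname{Im}Z,-\operatorname{Im}Z$. Angle brackets denote the average over $s=1,\dots,4$. Set
$$\alpha^s_{\varepsilon,i}(x)=\alpha_i^0(x)+\varepsilon b_i\,\partial_iD^s(x).\tag{8}$$

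**Lemma 6.** *For small $|\varepsilon|$ there are copulas $C^s_\varepsilon$ with the following properties.*

*(a) $C^s_\varepsilon(u)$ is smooth in $(\varepsilon,u)$. It equals $u_1u_2$ if $\varepsilon=0$ or $Lu\notin\operatorname{supp}Z$.*

*(b) The cutoffs $\alpha^s_\varepsilon(x)$ form a BNE at $x$ when $U\sim C_\varepsilon^s$ and there are no signals.*

*(c) For all $x$,*
$$\langle\alpha^s_\varepsilon(x)\rangle=\alpha^0(x),\qquad\langle C^s_\varepsilon(\alpha^s_\varepsilon(x))\rangle=\alpha^0_1(x)\alpha^0_2(x)+\tfrac{\varepsilon^2}4N(x).$$

*(d) $\langle C^s_\varepsilon(u)\rangle=u_1u_2+\tfrac{\varepsilon^2}4\,(2b_1b_2\Lambda-N)(Lu)+O(|\varepsilon|^3)$.*

*Proof.* Let $h(x,u)=\sum_i(x_iu_i-u_i^2/2)/b_i$. On $\Omega$, define
$$W^s(x)=h(x,\alpha^0(x))+\alpha^0_1(x)\alpha_2^0(x)+\varepsilon D^s(x).$$
The function $h(x,u)+u_1u_2$ is stationary in $u$ at $\alpha^0(x)$. Hence $\partial_iW^s=\alpha^s_{\varepsilon,i}/b_i$.

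The map $x\mapsto L^{-1}x+\varepsilon(b_1\partial_1D^s,b_2\partial_2D^s)$ is a diffeomorphism of $\mathbb R^2$ for small $|\varepsilon|$, being a $C^1$-small perturbation of $L^{-1}$. It equals $L^{-1}$ off $\operatorname{supp}Z$, so it maps $\Omega$ onto $(0,1)^2$. Let $x^s$ be its inverse and define
$$C^s_\varepsilon(u)=W^s(x^s(u))-h(x^s(u),u).$$
Property (a) follows, and we extend $C^s_\varepsilon$ to the boundary by $u_1u_2$. The mixed derivative of $C^s_\varepsilon$ tends uniformly to 1, so it is a copula for small $|\varepsilon|$.

Since $W^s(x)-h(x,u)$ is stationary in $x$ at $x^s(u)$,
$$\partial_iC^s_\varepsilon(u)=\frac{u_i-x_i^s(u)}{b_i},\qquad\partial_\varepsilon C^s_\varepsilon(u)=D^s(x^s(u)).\tag{9}$$

(b) Against the cutoff $u_{-i}$, type $u_i$ gains $x_i+b_i\partial_iC^s_\varepsilon(u)-u_i$. This is strictly decreasing in $u_i$ for small $|\varepsilon|$. If $x\in\Omega$, it vanishes at $u=\alpha^s_\varepsilon(x)$ by (9).

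If $x\notin\Omega$, then $\alpha_\varepsilon^s(x)=\alpha^0(x)$, and $C_\varepsilon^s$ is the product copula near this boundary point. The gain at the cutoff is then the same as in the independent structure. By monotonicity, the cutoff is again a best reply.

(c) We have $\langle D^s\rangle=0$ and $\langle(\partial_iD^s)^2\rangle=|\partial_iZ|^2/2$. The first equality follows from (8). For $x\in\Omega$, we have $C_\varepsilon^s(\alpha_\varepsilon^s)=W^s-h(x,\alpha_\varepsilon^s)$. As $h$ is quadratic,
$$\langle h(x,\alpha^s_\varepsilon)\rangle=h(x,\alpha^0)-\varepsilon^2N/4,$$
which gives the second equality. For $x\notin\Omega$ it is immediate.

(d) At $\varepsilon=0$ we have $x^s=Lu$ and $\partial_\varepsilon x^s=-L(b_1\partial_1D^s,b_2\partial_2D^s)^\top$. By (9),
$$\partial^2_\varepsilon C^s_\varepsilon\big|_{\varepsilon=0}=2b_1b_2\,\partial_1D^s\partial_2D^s-b_1(\partial_1D^s)^2-b_2(\partial_2D^s)^2 .$$
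Average the Taylor expansion in $\varepsilon$, using $\langle\partial_1D^s\partial_2D^s\rangle=\Lambda/2$. ∎

Define the structure $\theta_\varepsilon(Z)$ as follows. A state $s$ is drawn uniformly and shown to both players. Types are drawn from $C^s_\varepsilon$, and the cutoffs (8) are played. The density of $(T_1,T_2)$ is
$$p_\varepsilon=4\cdot\mathbf 1[s_1=s_2]\;\partial_1\partial_2C^{s_1}_\varepsilon(u_1,u_2),$$
which satisfies Lemma 5 for small $|\varepsilon|$. Lemma 6(c) determines all its choice probabilities, and Lemma 6(d) describes its copula.

### D.2. Proof of Proposition 2

Take $b_i=\beta_i$, and let $\chi\ne0$ be real and smooth with compact support in $\Omega$. With $\mathrm i=\sqrt{-1}$, put $Z^\pm(x)=\chi(x)e^{\mathrm i(x_1\pm x_2)}$. Then
$$|\partial_kZ^\pm|^2=(\partial_k\chi)^2+\chi^2,\qquad\Lambda^\pm=\partial_1\chi\,\partial_2\chi\pm\chi^2.$$
By Lemma 6(c), $\theta_\varepsilon(Z^+)$ and $\theta_\varepsilon(Z^-)$ are observationally equivalent. By Lemma 6(d), their copulas differ for small $\varepsilon\neq0$. ∎

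### D.3. Proof of Proposition 5: necessity

**Lemma 7.** *If $b_1b_2<0$, then $Z$ can be chosen with $N\equiv0$ and $\Lambda\not\equiv0$.*

*Proof.* Let $A(t)=1/(1-\mathrm i\sinh t)$. Then $|A'(t)|=|A(t)|=1/\cosh t$, and $A$ and all its derivatives are $O(e^{-|t|})$. The function $H(\sigma,\tau)=A(\sigma)A(\tau)$ therefore satisfies $|H_\sigma|=|H_\tau|$.

We make the support compact with the change of variables used for Penrose diagrams. On the diamond $|z_1|+|z_2|<\pi/2$, put $\xi=z_1+z_2$, $\eta=z_1-z_2$, and
$$Z^0(z)=H(\tan\xi+\tan\eta,\ \tan\xi-\tan\eta).$$
Set $Z^0=0$ elsewhere. Every derivative of $Z^0$ is bounded by a polynomial in $|\tan\xi|$ and $|\tan\eta|$ times $e^{-2\max(|\tan\xi|,|\tan\eta|)}$. Hence $Z^0$ is smooth on $\mathbb R^2$. By the chain rule,
$$|\partial_1Z^0|^2-|\partial_2Z^0|^2=4\operatorname{Re}\big(Z^0_\xi\,\overline{Z^0_\eta}\big)=4\sec^2\!\xi\,\sec^2\!\eta\,\big(|H_\sigma|^2-|H_\tau|^2\big)=0 .$$
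At the origin, $\partial_1Z^0=\partial_2Z^0=2\mathrm i$.

Choose $x^*\in\Omega$ and let
$$Z(x)=Z^0\Big(\lambda\frac{x_1-x_1^*}{\sqrt{|b_1|}},\ \lambda\frac{x_2-x_2^*}{\sqrt{|b_2|}}\Big),$$
with $\lambda$ large enough that the support lies in $\Omega$. Then $N\equiv0$ because the $b_i$ have opposite signs, and $\Lambda(x^*)>0$. ∎

Suppose now that $\beta_{12}\beta_{21}<0$. Take $(b_1,b_2)=(\beta_{12},\beta_{21})$ and $Z$ from Lemma 7. Give $(T_1,T_2)$ the density $p_\varepsilon$, with $\varepsilon\ne0$ small. Give the other players no signals and uniform types, independent of each other and of $(T_1,T_2)$. Lemma 5 gives UE.

Let $\alpha$ be the cutoffs of the $I$-player independent structure at $x$. Put $x_i'=x_i+\sum_{k\ge3}\beta_{ik}\alpha_k$ for $i=1,2$, so that $(\alpha_1,\alpha_2)=\alpha^0(x')$. Let players 1 and 2 use the cutoffs $\alpha^s_\varepsilon(x')$, and let each $k\ge3$ use $\alpha_k$.

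Players 1 and 2 best respond by Lemma 6(b). By Lemma 6(c) and $N\equiv0$, their actions are independent with means $\alpha_1$ and $\alpha_2$. The other players therefore best respond as well, and $Y$ has the same law as in the independent structure.

However, $U_1$ and $U_2$ are dependent by Lemma 6(d). The signal is also used: $x'=x^*$ is attained by making $x_k$ very negative for $k\ge3$, and there the cutoffs (8) vary with $s$. ∎

### D.4. Proof of Proposition 6

Choose smooth $\chi,\psi:[0,1]\to[0,1]$ with compact supports in $(0,1)$, such that $\psi\not\equiv0$ and $\chi=1$ on the support of $\psi$. For $\delta>0$, take $(b_1,b_2)=(\delta\gamma,-\delta\gamma)$ and $Z$ from Lemma 7.

Players 1 and 2 receive four-valued signals, and player 3 receives none. Let $T$ have the density
$$p=1+\frac{\partial}{\partial u_3}\Big[\delta\chi(u_3)\big(p_{\varepsilon\psi(u_3)}-1\big)\Big].$$
At $\varepsilon=0$ this is $1+\delta\chi'(u_3)(4\cdot\mathbf 1[s_1=s_2]-1)$. Choosing first $\delta$ and then $\varepsilon\ne0$ small makes $p$ as close to 1 in the $C^1$ norm as we wish.

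Integrating $p$ against any single $\mu_i$ gives 1. Thus $p$ is a probability density, $T_1,T_2,T_3$ are pairwise independent, and Lemma 5 gives UE. Moreover,
$$\int_0^tp\,du_3=t-\delta\chi(t)+\delta\chi(t)\,p_{\varepsilon\psi(t)}.\tag{10}$$

Fix $x$, let $\alpha$ be the cutoffs of the independent structure, and put $t=\alpha_3$. Player 3 uses the cutoff $t$.

*Case $\psi(t)=0$.* Players 1 and 2 use the cutoffs $\alpha_1$ and $\alpha_2$. Under $p_0$, each one's type is independent of the other's information. By (10) and pairwise independence, all gains equal those in the independent structure. Also $\mathbb E[y_1y_2y_3]=\alpha_1\alpha_2\alpha_3$.

*Case $\psi(t)\ne0$.* Here $\chi(t)=1$. Put
$$x_1'=x_1+\beta(\alpha_2+\alpha_3)+\gamma(t-\delta)\alpha_2,\qquad x_2'=x_2+\beta(\alpha_1+\alpha_3)-\gamma(t-\delta)\alpha_1 .$$
Then $(\alpha_1,\alpha_2)=\alpha^0(x')$. Let player $i=1,2$ use the cutoff $\alpha^{S_i}_{\varepsilon\psi(t),i}(x')$, so that $\mathbb Ey_i=\alpha_i$. By (10) and pairwise independence, her gain is
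$$x_i'+b_i\int y_{3-i}\;p_{\varepsilon\psi(t)}\,d\mu_{3-i}-U_i .$$
This is her gain in $\theta_{\varepsilon\psi(t)}(Z)$ at $x'$, so she best responds. Player 3's gain is $x_3+\beta(\alpha_1+\alpha_2)-U_3$, so she does too. By (10) and Lemma 6(c),
$$\mathbb E[y_1y_2y_3]=(t-\delta)\alpha_1\alpha_2+\delta\alpha_1\alpha_2=\alpha_1\alpha_2\alpha_3 .$$

In both cases the profile is a BNE, and pairwise independence gives $\mathbb E[y_iy_j]=\alpha_i\alpha_j$ for $i\ne j$. The law of $Y$ is therefore that of the independent structure. Yet by (10) the copula is
$$u_1u_2u_3+\delta\chi(u_3)\Big[\big\langle C^s_{\varepsilon\psi(u_3)}(u_1,u_2)\big\rangle-u_1u_2\Big],$$
which is not the product copula, by Lemmas 6(d) and 7. ∎

## Appendix E. Extensions

### E.1. Proof of Proposition 7

Write $y=y(x)$ and $\alpha=\alpha(x)$.

(a) Let $e_i=\mathbb E(y_i-y_i^\alpha)_+=\mathbb E(y_i^\alpha-y_i)_+$. A measure on $[0,\infty)$ with mass $e_i$ and density at most $\bar f_i$ has first moment at least $e_i^2/(2\bar f_i)$. Applying this on each side of the cutoff in (2) gives $K_i\ge e_i^2/\bar f_i$.

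For numbers in $[0,1]$ we have $\prod_iy_i-\prod_iy_i^\alpha\le\sum_i(y_i-y_i^\alpha)_+$, and likewise with the roles reversed. By Cauchy–Schwarz,
$$\Big|\mathbb E\prod_iy_i-C(\alpha)\Big|\le\sum_ie_i\le\Big(\sum_iw_iK_i\Big)^{1/2}\Big(\sum_i\bar f_i/w_i\Big)^{1/2}.$$
Now apply Proposition 1(b).

(b) The inequality $\Phi(x,y)\ge\Phi(x,y^\alpha)$ reads $\mathbb E\phi(y)-\mathbb E\phi(y^\alpha)\ge\sum_iw_iK_i=\rho(x)$. Substitute $\phi=\operatorname{sign}(\beta_1)a_1a_2$. ∎

### E.2. Proof of Corollary 1

By Proposition 3 and Lemma 2, $U_2$ is independent of $T_1$ given $U_1$, and $U_1$ is independent of $T_2$ given $U_2$. Hence, for any Borel set $A$,
$$\mathbb P(\zeta\in A\mid U_1)=\mathbb P(\zeta\in A\mid U)=\mathbb P(\zeta\in A\mid U_2)\quad\text{almost surely}.$$
By agreement, $U$ has a positive density on $J_1\times J_2$. A function of $u_1$ that equals a function of $u_2$ almost everywhere on a rectangle is almost everywhere constant. Thus $\zeta$ is independent of $U$.

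If also $U=\nu-\zeta$ with $\nu$ independent of $\zeta$, then $\nu-z$ has the law of $U$ for almost every value $z$ of $\zeta$. Distinct translates of a distribution are distinct, so $\zeta$ is constant. ∎
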